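# The Smallest Error Floor of Metric-Based Controlled Descent for Over-the-Air Federated Learning in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Controlled descent holds the effective learning rate $\eta$ of over-the-air federated learning fixed. It sets the peak-limited transmit powers from each device's *metric*, the ratio of its channel amplitude to its gradient norm. We find the smallest worst-case error floor of any such rule whose aggregation weights depend only on present and past metrics. We assume independent Rayleigh fading and a fixed number $K\ge2$ of devices, and let $\eta\to0$. For strongly convex quadratic losses, the floor is $(1+o(1))\,\eta V\sigma^2\Lambda/(4KP_{\max})$, where $V$ bounds the gradient noise and $P_{\max}/\sigma^2$ is the peak signal-to-noise ratio. The factor $\Lambda$ is $\ln(1/\eta)$ for gradient noise of finite variance, $2\ln\ln(1/\eta)$ for sub-Gaussian noise, and $\ln\ln(1/\eta)$ for bounded noise. For smooth Polyak-Łojasiewicz losses, the same formula holds up to a factor of at most the condition number. The floor is attained by a rule in which some devices with good metrics deliberately stay silent. In contrast, the original controlled descent algorithm has an infinite worst-case floor. The floor of the exact solution of its power control problem does not vanish with $\eta$.**

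## I. Introduction

In over-the-air federated learning, devices transmit their gradients simultaneously, and the server receives a noisy weighted sum. Under a peak power constraint, the weight a device can obtain is limited by its channel amplitude divided by its gradient norm.

Adhikary and Mehta [1] call this ratio the device's *metric*. They fix the effective learning rate and minimize a bound on the error floor, which gives a power control problem whose only random inputs are the metrics. Their energy-efficient controlled descent algorithm (EECDA) weights all devices equally and sets the receiver amplification from the smallest metric. We ask how low the true floor can be made by any rule that works from the metrics.

The difficulty is that a small metric may indicate either a deep fade or a large gradient. Serving such a device amplifies the receiver noise. Dropping it discards large gradients more often than small ones, which biases the descent.

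Truncated channel inversion is studied in [2]. Power control is optimized for the aggregation error in [3] and for bounds on the optimality gap in [4], where biased aggregation leaves an error floor. Clipping is used for power control in [5], and the bias of clipped stochastic gradient descent is bounded tightly in [6]. Recent schemes combine truncation with gradient normalization [7] or remove clipping bias by precoding [8]. The lower bounds in [9] concern an average power constraint without fading. We know of no earlier lower bound for power control based on the metrics.

### A. Contributions

All results assume independent Rayleigh fading, a fixed effective learning rate $\eta$, and fixed $K\ge2$.

- We prove a lower bound, as $\eta\to0$, on the worst-case floor of every metric rule. It covers randomized rules and rules that learn from past metrics.
- We construct a rule that attains the bound, including its constant, on strongly convex quadratic losses. For smooth Polyak-Łojasiewicz losses, it is within the condition number of the bound.
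- We show that no stationary metric rule chosen independently of $\eta$ has a worst-case floor that vanishes with $\eta$. We also show that for light-tailed gradient noise, truncating the metric is suboptimal by an unbounded factor, whatever the threshold.

The proofs adapt classical tools. The lower bound is a quantitative form of the completeness of the exponential family [10]. It uses analytic continuation, as in [11], [12]. The construction removes bias by polynomial approximation, as in [13], and masks reports in the spirit of randomized response [14].

### B. Organization and Notations

Section II gives the model. Section III states the lower bound, and Section IV the matching rule. Section V compares it with other rules, and Section VI concludes. The proofs are in the Appendix.

*Notations:* Vectors are in bold font, and $1\{\cdot\}$ is an indicator. The symbols $o(\cdot)$, $O(\cdot)$, and $\sim$ refer to $\eta\to0$ with all other model parameters fixed. The constant $C$ may change between lines but does not depend on $\eta$, the rule, or the instance.

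## II. System Model

In iteration $n$, device $k\in\{1,\dots,K\}$ computes a stochastic gradient $\boldsymbol g_k(n)\in\mathbb R^M$ of a loss $F$ at $\boldsymbol w(n)$. Its channel amplitude is $h_k(n)$. The variables $h_k^2(n)$ are unit-mean exponentials, independent across devices and iterations and independent of the batch selection.

After phase compensation, the device sends $\sqrt{p_k}\,\boldsymbol g_k$ subject to $p_k\|\boldsymbol g_k\|^2\le MP_{\max}$. The receiver noise is Gaussian with variance $\sigma^2$ per real coordinate. Let $s=\sigma^2/P_{\max}$, and let $\theta_k=h_k/\|\boldsymbol g_k\|\in(0,\infty]$ be the metric.

### A. Controlled Descent

Suppose the server scales its received signal by $b/\sqrt{MP_{\max}}$, and put $a_k=bh_k\sqrt{p_k/(MP_{\max})}$. The update of [1] becomes

$$\boldsymbol w(n+1)=\boldsymbol w(n)-\eta\Big(\sum_k a_k\boldsymbol g_k+b\boldsymbol z\Big),\tag{1}$$

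where $\boldsymbol z\sim\mathcal N(\boldsymbol 0,(s/M)\boldsymbol I)$ is fresh noise. Here $\eta$ is the target learning rate, denoted $\eta_{\rm tgt}$ in [1]. The learning rate and peak power constraints [1, (12b), (12c)] become

$$a_k\ge0,\qquad \sum_k a_k=1,\qquad b\ge\max_k\frac{a_k}{\theta_k}.\tag{2}$$

A *metric rule* chooses the weights $a_k$ from the metrics of all devices in iterations $0,\dots,n$ and from independent randomness. It may depend on $\eta$ and on the model parameters. The gain $b$ may depend on anything except the fresh noise. The rule is *stationary* if the weights are a fixed function of the current metrics and fresh randomness.

EECDA is the rule $a_k=1/K$. The per-iteration problem [1, (13)] minimizes $V\sum_ka_k^2+sb^2$ subject to (2), where $V=\Psi/m_b$ is the batch gradient variance of [1]. Its exact solution is also a stationary metric rule, and it does not depend on $\eta$.

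### B. Assumptions and Error Floor

1) *Loss:* As in [1], $F(\boldsymbol w')\le F(\boldsymbol w)+\nabla F(\boldsymbol w)^T(\boldsymbol w'-\boldsymbol w)+L\|\boldsymbol w'-\boldsymbol w\|^2/2$ and $\|\nabla F\|^2\ge2\delta(F-F^*)$, with $0<\delta\le L$.

2) *Gradient noise:* Given the past, the errors $\boldsymbol\xi_k=\boldsymbol g_k-\nabla F(\boldsymbol w(n))$ have zero mean and are independent across devices. Their laws may depend on $\boldsymbol w(n)$. The variable $S=\|\boldsymbol\xi_k\|^2/V$ satisfies one of the following conditions, each of which implies $\mathbb E[S]\le1$.

| Noise class | Condition | $\Lambda$ |
|---|---|---|
| Finite moment, $2\le p<\infty$ | $\mathbb E[S^{p/2}]\le1$ | $\ln(1/\eta)/(p-1)$ |
| Light tail, $1\le q<\infty$ | $\mathbb E[\exp(S^q)]\le e$ | $(1+1/q)\ln\ln(1/\eta)$ |
| Bounded | $S\le1$ | $\ln\ln(1/\eta)$ |

The case $p=2$ is the assumption of [1], and $q=1$ is sub-Gaussian noise.

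Let $G(n)=\mathbb E[F(\boldsymbol w(n))]-F^*$, averaged over batches, fades, and noise. The worst-case floors of a rule are

$$\Phi=\sup\,\sup_nG(n),\qquad\Phi_\infty=\sup\,\limsup_{n\to\infty}G(n).$$

The outer supremum is over all instances in the chosen class that start at a minimizer. Any guarantee of the form $G(n)\le\alpha^nG(0)+\text{const}$ needs a constant of at least $\Phi$.

We use the normalized variables $t_k=V\theta_k^2$ and $\rho_k=\|\boldsymbol g_k\|^2/V$. Given $\rho_k=\rho>0$, the variable $t_k$ has density

$$\psi_\rho(t)=\rho e^{-\rho t}.$$

## III. Lower Bound on the Error Floor

Define

$$\Phi^*=\frac{\eta sV}{4K}\,\Lambda.$$

**Result 1:** *Fix $K\ge2$, $M\ge1$, and a noise class. As $\eta\to0$, every metric rule has $\Phi\ge(1-o(1))\Phi^*$, and every stationary metric rule has $\Phi_\infty\ge(1-o(1))\Phi^*$. The $o(1)$ term does not depend on the rule. The bounds already hold for the loss $L\|\boldsymbol w\|^2/2$.*

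*Proof:* See Appendix A. ■

The proof rests on three observations.

- The mean weight given to a gradient with squared norm $V\rho$ is a Laplace transform in $\rho$. A small bias forces this transform to be nearly constant over the norms that the noise class allows.
- The transform is analytic. It therefore stays nearly constant up to squared norms that are about $\ln(1/\eta)$ times larger.
- Keeping it constant on $[1,J]$ requires serving metrics down to $t\approx1/J$. This costs $\mathbb E[b^2]\approx(V/K)\ln J$.

## IV. Controlled Descent with Decoys

The matching rule drops devices with small metrics. It also drops some other devices, which we call *decoys*, so that being dropped reveals almost nothing about the gradient.

Let $m=\lceil\ln(1/\eta)\rceil$. For the three noise classes, let $U$ equal $4\eta^{-1/(p-1)}$, $4\ln^{1/q}(1/\eta)$, and $4\ln\ln(1/\eta)$, respectively. Set

$$X=\frac{m}{e^2U},\qquad\kappa_0=\frac{2e^2m^2}{X},\qquad\mu=\frac1{4\ln m},\qquad x=\frac\mu{\kappa_0}.$$

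Then $\ln(1/x)\sim\ln(Um)\sim\Lambda$. We take $\eta$ small enough that $m\ge3$ and $U\ge4$.

Let $\ell$ be the increasing affine map from $[x,X]$ onto $[-1,1]$, and let $P_j$ be the Legendre polynomials. For $0\le v<x\le t\le X$, define

$$\kappa(v,t)=\frac1{X-x}\sum_{j=0}^{m-1}(2j+1)P_j(\ell(v))P_j(\ell(t)).$$

Set $\kappa(v,t)=0$ for $t>X$. The decoy density is

$$\varphi(v,t)=2\kappa_0\Big(1+\int_0^x\kappa(v',t)\,dv'\Big)-\kappa(v,t).$$

Each iteration has three steps.

1. If $t_k<x$, device $k$ sets its *report* to $v_k=t_k$.
2. If $t_k\ge x$, it draws $v_k\in[0,x)$ from the sub-probability density $\varphi(\cdot,t_k)$. With the remaining probability, it sets $v_k=\infty$.
3. The devices with the largest report share the total weight equally, and $b=\max_ka_k/\theta_k$.

This is a stationary metric rule. In most iterations near the optimum, all reports are $\infty$ and it coincides with EECDA.

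**Lemma 1:** *We have $0\le\varphi\le4\kappa_0$, so step 2 is well defined. For every $\rho\le U$, the law of $v_k$ given $\rho_k=\rho$ is within total variation distance $\sqrt\eta$ of one fixed law. That law has density $2\kappa_0$ on $[0,x)$ and its remaining mass at $\infty$.*

*Proof:* See Appendix B. ■

**Result 2:** *Fix $K\ge2$ and a noise class. As $\eta\to0$, uniformly over the instances of Section II-B, the decoy rule satisfies*

$$G(n+1)\le\big[1-(2-o(1))\delta\eta\big]G(n)+(1+o(1))\frac{L\eta^2sV\Lambda}{2K}.\tag{3}$$

*Hence $\Phi_\infty\le\Phi\le(1+o(1))(L/\delta)\Phi^*$. Over quadratic losses with Hessian eigenvalues in $[\delta,L]$, the factor $L/\delta$ can be removed.*

*Proof:* See Appendix C. ■

Results 1 and 2 show that $\Phi^*$ is the asymptotically exact optimum for quadratic losses.

## V. Comparison with Other Rules

*EECDA:* Given the gradients, $\min_k\theta_k^2$ is exponential with rate $\sum_k\|\boldsymbol g_k\|^2$. Hence $\mathbb E[b^2]=\infty$ whenever some gradient is nonzero with positive probability. For a strongly convex loss, the next expected gap is then infinite. The divergence is only logarithmic, so it is easy to miss in simulations.

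*Other metric rules:* By *truncated inversion*, we mean the rule of Section IV without decoys and with an arbitrary threshold $x>0$.

**Result 3:** *Fix $K\ge2$ and any of the noise classes. The following hold already for the loss $L\|\boldsymbol w\|^2/2$.*

*(a) A stationary metric rule whose weights do not depend on $\eta$ has $\liminf_{\eta\to0}\Phi_\infty>0$.*

*(b) For every choice of thresholds $x(\eta)$, truncated inversion has $\Phi_\infty\ge(1-o(1))\,\eta sV\ln(1/\eta)/(8K)$.*

*Proof:* See Appendix D. ■

Part (a) applies to the exact solution of [1, (13)], although the bound in [1, Result 1] suggests that its floor vanishes with $\eta$. The proof of that bound moves the power coefficients outside the expectation over batches. This step is not valid when the weights depend on the gradient norms.

*Weights from the fades alone:* The factor $\Lambda$ arises from merging the fade and the gradient norm into one number. To see this, take $a_k=h_k^2/\sum_jh_j^2$ and $b=\max_ka_k/\theta_k$. Fade-dependent weights of this kind are standard [15].

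These weights are independent of the batches, and $\mathbb E[\sum_ka_k^2]=2/(K+1)$. Bounding the maximum in $b^2$ by a sum gives $\mathbb E[b^2]\le(\|\nabla F\|^2+V)/(K-1)$. For $L\eta(1+s/(K-1))\le1$, smoothness then gives

$$G(n+1)\le(1-\delta\eta)G(n)+\frac{L\eta^2V}2\Big(\frac2{K+1}+\frac s{K-1}\Big).$$

The table lists the worst-case floors for quadratic losses, to leading order and in units of $\eta sV/(4K)$.

| Rule | Finite variance | Bounded noise |
|---|---|---|
| EECDA | $\infty$ | $\infty$ |
| Exact solution of [1, (13)] | $\Omega(1/\eta)$ | $\Omega(1/\eta)$ |
| Truncated inversion | $\ge\ln(1/\eta)$ | $\ge\frac12\ln(1/\eta)$ |
| Best metric rule | $\ln(1/\eta)$ | $\ln\ln(1/\eta)$ |
| Weights from the fades alone | $O(1)$ | $O(1)$ |

## VI. Conclusions

In Rayleigh fading, the worst-case floor of metric-based controlled descent can be reduced from infinity to order $\eta\Lambda$, and no further. For quadratic losses, we found the leading constant. Reaching order $\eta$ requires leaving the class of metric rules, for example by using the fades separately.

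The results are asymptotic in $\eta$ for fixed $K$, and we have not optimized the lower-order terms. The lower bound does not cover weights that depend on the iterates, or rules that let the effective learning rate vary. A factor $L/\delta$ remains between the bounds for general Polyak-Łojasiewicz losses.

## Appendix

### A. Proof of Result 1

*(a) Hard instances:* Fix $\epsilon\in(0,1/2)$ and $A\ge1$. Constants below may depend on both. For the three noise classes, define, respectively,

$$\nu(\rho)=c\rho^{-1-p/2-\epsilon}1\{\rho\ge\tfrac14\},\qquad ce^{-2\rho^q}1\{\rho\ge\tfrac14\},\qquad c\,1\{\tfrac14\le\rho\le\tfrac12\}.$$

Let $Q$ be the law with density $\nu$ and its remaining mass at the point $1-\epsilon/2$. Choose $c>0$ and $\epsilon_0\in(0,1/4]$ so small that $\int\nu\le\epsilon/2$ and, for $\rho$ drawn from $Q$, the variable $(\sqrt\rho+\epsilon_0)^2$ satisfies the condition on $S$. This is possible because the atom lies below 1 and the relevant moment of $\nu$ is finite.

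In particular, $\mathbb E_Q[\rho]\le1$. The atom also gives

$$\omega(t):=\mathbb E_Q[\psi_\rho(t)]\ge(1-\epsilon)e^{-t}.\tag{4}$$

Let $F=L\|\boldsymbol w\|^2/2$, $\boldsymbol w(0)=\boldsymbol 0$, and $\boldsymbol u=\nabla F/\sqrt V$. Fix a unit vector $\boldsymbol e$, and put $d=\epsilon_0e^{-2A}/2$. An instance is indexed by a function $\beta$ with

$$\mathbb E_Q[\beta]=0,\qquad|\beta(\rho)|\le\sqrt\rho/2,\qquad K\,\mathbb E_Q|\beta|\le d.\tag{5}$$

If $\|\boldsymbol u\|>\epsilon_0$, every device returns $\nabla F$ exactly. Otherwise, each device independently draws $\rho$ from $Q$ and returns a gradient with

$$\|\boldsymbol g\|^2=V\rho,\qquad\mathbb E[\boldsymbol g\mid\rho]=\sqrt V(\boldsymbol u+\beta(\rho)\boldsymbol e).$$

The prescribed mean has norm at most $\sqrt{V\rho}$, so a distribution on two antipodal points achieves this. The gradient is unbiased and $S\le(\sqrt\rho+\epsilon_0)^2$. Thus, the instance is admissible.

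Let $\bar\Phi=2L\Phi/V$, so that $\mathbb E\|\boldsymbol u(n)\|^2\le\bar\Phi$ in every instance. We may assume $\bar\Phi\le1$. This also implies $\mathbb E[b^2]<\infty$ in each iteration. Put $\lambda=L\eta$ and $N=\lceil A/\lambda\rceil$. For small $\eta$, we have $(1-\lambda)^N\ge e^{-2A}$.

*(b) The mean weight:* Draw $\rho_k(n)$ from $Q$ in every iteration, whether or not it is used. Let $\tilde t_k(n)=h_k^2(n)/\rho_k(n)$, which are independent with density $\omega$. Let $\tilde a_k(n)$ be the weights that the rule assigns to these metrics. Their law does not depend on $\beta$.

Let $\tau$ be the first $n$ with $\|\boldsymbol u(n)\|>\epsilon_0$. For $n<\tau$, the actual metrics and weights equal $\tilde t_k(n)$ and $\tilde a_k(n)$. Define

$$\alpha(t)=\frac1N\sum_{n<N}\sum_k\mathbb E[\tilde a_k(n)\mid\tilde t_k(n)=t]\in[0,K],\qquad f(\rho)=\int_0^\infty\alpha(t)\psi_\rho(t)\,dt.$$

The weights depend on $\rho_k(n)$ only through $\tilde t_k(n)$. Therefore,

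$$f(\rho)=\frac1N\sum_{n<N}\sum_k\mathbb E[\tilde a_k(n)\mid\rho_k(n)=\rho],\qquad\mathbb E_Q[f]=1.$$

*(c) Exits are rare:* Let $\mathcal F_n$ contain everything before iteration $n$. Since the weights sum to one,

$$\mathbb E[\boldsymbol u(n+1)\mid\mathcal F_n]=(1-\lambda)\boldsymbol u(n)-\lambda B_n\boldsymbol e,\tag{6}$$

where $B_n=1\{\|\boldsymbol u(n)\|\le\epsilon_0\}\sum_k\mathbb E[a_k(n)\beta(\rho_k(n))\mid\mathcal F_n]$. By (5), $|B_n|\le d$.

On $\{\tau\le N\}$, iterating (6) gives $\|\mathbb E[\boldsymbol u(N)\mid\mathcal F_\tau]\|\ge e^{-2A}\epsilon_0-d=d$. By Jensen's inequality,

$$\Pr(\tau\le N)\le\bar\Phi/d^2.\tag{7}$$

*(d) Bias inequality:* Take expectations in (6) and sum over $n<N$. Since $\|\mathbb E\boldsymbol u(n)\|\le\sqrt{\bar\Phi}$ and $\lambda N\ge1$, we get $|N^{-1}\sum_n\mathbb E B_n|\le3\sqrt{\bar\Phi}$.

On $\{\tau>n\}$, $B_n$ equals $\sum_k\mathbb E[\tilde a_k(n)\beta(\rho_k(n))\mid\mathcal F_n]$. This quantity is also bounded by $d$, and its mean averaged over $n$ is $\mathbb E_Q[\beta f]$. By (7), $|\mathbb E_Q[\beta f]|\le C\sqrt{\bar\Phi}$.

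Now choose

$$\beta(\rho)=\frac d{2K}\Big(\sqrt\rho\,\mathrm{sgn}(f(\rho)-1)-\mathbb E_Q\big[\sqrt\rho\,\mathrm{sgn}(f-1)\big]\Big).$$

This satisfies (5) because $\mathbb E_Q\sqrt\rho\le1\le2\sqrt\rho$. Since $\mathbb E_Q[f-1]=0$, we have $\mathbb E_Q[\beta f]=\frac d{2K}\mathbb E_Q[\sqrt\rho\,|f-1|]$. Hence,

$$\int\sqrt\rho\,|f(\rho)-1|\,\nu(\rho)\,d\rho\le C\sqrt{\bar\Phi}.\tag{8}$$

*(e) Noise inequality:* Use the instance $\beta=0$, and let $Y_n=\max_ka_k(n)/\sqrt{t_k(n)}$. From (1), (2), and (6),

$$\mathbb E\|\boldsymbol u(n+1)\|^2\ge(1-\lambda)^2\,\mathbb E\|\boldsymbol u(n)\|^2+\lambda^2s\,\mathbb E[Y_n^2].$$

Summing over $n<N$ gives

$$\frac1N\sum_{n<N}\mathbb E[Y_n^2]\le\frac{(2+1/A)\bar\Phi}{\lambda s}.\tag{9}$$

For $J>1$, let $\chi(t)=\int_1^Je^{-\rho t}d\rho=(e^{-t}-e^{-Jt})/t$. Then $\int\chi=\ln J$, and

$$\int_1^Jf(\rho)\frac{d\rho}\rho=\int\alpha\chi=\frac1N\sum_{n<N}\sum_k\mathbb E\Big[\tilde a_k(n)\frac{\chi(\tilde t_k(n))}{\omega(\tilde t_k(n))}\Big].$$

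The event $\{\tau\le n\}$ is independent of the current $\tilde t_k(n)$. By (7), it contributes at most $K\bar\Phi d^{-2}\ln J$ to the right side.

On $\{\tau>n\}$, the sum over $k$ is at most $Y_nW_n$, where $W_n=\sum_k\sqrt{\tilde t_k}\,\chi(\tilde t_k)/\omega(\tilde t_k)$. We have $\int\sqrt t\,\chi\le\sqrt\pi$. Also $te^t\chi(t)\le1$, so (4) gives $\int t\chi^2/\omega\le\ln J/(1-\epsilon)$. Thus,

$$\mathbb E[W_n^2]\le\frac{K\ln J}{1-\epsilon}+4K^2.$$

The Cauchy–Schwarz inequality and (9) yield, for every $J>1$,

$$\int_1^Jf(\rho)\frac{d\rho}\rho\le C\bar\Phi\ln J+\sqrt{\frac{(2+1/A)\bar\Phi}{\lambda s}\Big(\frac{K\ln J}{1-\epsilon}+4K^2\Big)}.\tag{10}$$

*(f) Analytic continuation:*

**Lemma 2:** *If $|f-1|\le\gamma'<1$ on $[R,2R]$, then for all $\rho\ge2R$,*

$$|f(\rho)-1|\le2K(\rho/R)(\gamma')^{R/(2\rho)}.$$

*Proof:* Let $\mathcal L(\rho)=\int(\alpha(t)-1)e^{-\rho t}dt=(f(\rho)-1)/\rho$. The function $\mathcal H(z)=\frac R{2K}\mathcal L(R(z+\frac12))$ is analytic for $\mathrm{Re}\,z>0$. It is bounded there by 1, and by $\gamma'$ on $[\frac12,\frac32]$. Define

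$$\mathcal U(z)=\int_{1/2}^{3/2}\ln\Big|\frac{z+y}{z-y}\Big|\,dy.$$

This function is continuous and is harmonic off the segment. It tends to zero on the imaginary axis and at infinity. Moreover, $\mathcal U\le2\int_0^{1/2}\ln(1+3/r)\,dr<3$.

The maximum principle on the slit half-plane gives $\ln|\mathcal H|+\frac13\mathcal U\ln(1/\gamma')\le0$. For real $z\ge3/2$, we have $\mathcal U(z)\ge\int_{1/2}^{3/2}(2y/z)\,dy=2/z$. Take $z=\rho/R-\frac12$. ■

*(g) Choice of $J$:* We may assume $\bar\Phi\le\eta\ln^2(1/\eta)$, since otherwise the result holds. The right side of (8) is then at most $\gamma:=C\sqrt\eta\ln(1/\eta)$, and $\ln(1/\gamma)\sim\frac12\ln(1/\eta)$.

For the finite moment class, take $J=\gamma^{-2/(p-1+2\epsilon)}$. By (8), $\int_1^J|f-1|\,d\rho/\rho\le C$. Also, $\ln J\sim\ln(1/\eta)/(p-1+2\epsilon)$.

For the light tail class, take $R=\frac12(\frac14\ln(1/\gamma))^{1/q}$. For the bounded class, take $R=1/4$. In both cases, (8) gives $\int_{1/4}^{2R}|f-1|\le C\sqrt\gamma$.

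Since $|f'(\rho)|\le2K/\rho\le8K$ on $[1/4,2R]$, we get $|f-1|\le C\gamma^{1/4}\le\gamma':=\gamma^{1/5}$ there, for small $\eta$. Take

$$J=R\,\frac{\ln(1/\gamma')}{(\ln\ln(1/\gamma'))^2}.$$

By Lemma 2, $f\to1$ uniformly on $[1,J]$. Also, $\ln J\sim\Lambda$.

In every case, the left side of (10) is $(1-o(1))\ln J$. Therefore,

$$\Phi=\frac{V\bar\Phi}{2L}\ge(1-o(1))\,\frac{1-\epsilon}{1+1/(2A)}\cdot\frac{\eta sV}{4K}\ln J.$$

Letting $\epsilon\to0$ and $A\to\infty$ proves the bound on $\Phi$.

*(h) Stationary rules:* Here $\alpha(t)=\sum_k\mathbb E[\tilde a_k\mid\tilde t_k=t]$ does not depend on time. Set $\bar\Phi=2L\Phi_\infty/V+\eta^2$. In each instance, move the time origin to a point after which $\mathbb E\|\boldsymbol u(n)\|^2\le\bar\Phi$. Steps (c)–(g) use only this bound, and not $\boldsymbol u(0)=\boldsymbol 0$. Hence, (8), (10), and the conclusion hold for $\Phi_\infty$. ■

### B. Proof of Lemma 1

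We have $x\le X/(2m^2)$. Thus, for $v\in[0,x)$, $|\ell(v)|\le1+2/m^2\le\cosh(2/m)$.

We use the standard bounds $|P_j|\le1$ on $[-1,1]$ and $|P_j(\pm\cosh y)|\le e^{jy}$ for $y\ge0$. They give $|\kappa|\le e^2m^2/(X-x)\le\kappa_0$. Since $x\kappa_0=\mu\le1/4$, it follows that $0\le\varphi\le4\kappa_0$ and $\int_0^x\varphi\,dv\le4\mu\le1$.

If $\rho=0$, then $t_k=\infty$ and the report has exactly the stated law. For $0<\rho\le U$, let

$$D(v)=\psi_\rho(v)-\int_x^X\kappa(v,t)\psi_\rho(t)\,dt.$$

By the definition of $\varphi$, the density of $v_k$ on $[0,x)$ is

$$\psi_\rho(v)+\int_x^\infty\varphi(v,t)\psi_\rho(t)\,dt=2\kappa_0+D(v)-2\kappa_0\int_0^xD.$$

By orthogonality, $\int_x^X\kappa(v,t)P(t)\,dt=P(v)$ for every polynomial $P$ of degree below $m$. The Taylor polynomial of $\psi_\rho$ of degree $m-1$ has error at most $\rho(\rho X)^m/m!\le\rho e^{-m}$ on $[0,X]$. Hence,

$$\int_0^x|D|\le\rho e^{-m}(x+\mu X)\le\rho Xe^{-m}\le me^{-m-2}.$$

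The total variation distance is at most $(1+2\mu)\int_0^x|D|\le me^{-m}\le e^{-m/2}\le\sqrt\eta$. ■

### C. Proof of Result 2

Condition on $\boldsymbol w(n)$. Put $y=\|\nabla F\|^2/V$ and $\bar\rho=1+y$, so that $\mathbb E[\rho_k]\le\bar\rho$.

*(a) Bias:* Let $\boldsymbol B=\mathbb E[\sum_ka_k\boldsymbol\xi_k]=\sum_k\mathbb E[(a_k-1/K)\boldsymbol\xi_k]$.

If the reports followed the fixed law of Lemma 1, symmetry would give each weight the mean $1/K$. Therefore, whenever all $\rho_j\le U$,

$$\big|\mathbb E[a_k\mid\boldsymbol g_1,\dots,\boldsymbol g_K]-1/K\big|\le K\sqrt\eta.$$

For small $\eta$, Markov's inequality and the choice of $U$ give, in each noise class,

$$\mathbb E\big[\|\boldsymbol\xi_j\|\,1\{\|\boldsymbol\xi_j\|^2>UV/4\}\big]\le\sqrt{\eta V}.$$

Since $U\ge4$, this also gives $\Pr(\|\boldsymbol\xi_j\|^2>UV/4)\le\sqrt\eta$.

If $y\le U/4$, then $\rho_j>U$ implies $\|\boldsymbol\xi_j\|^2>UV/4$. By independence across devices, $\|\boldsymbol B\|\le2K^2\sqrt{\eta V}$. If $y>U/4$, we use $\|\boldsymbol B\|\le K\sqrt V$. In both cases,

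$$\|\boldsymbol B\|\le C\sqrt\eta+\frac{2K}{\sqrt U}\|\nabla F\|.\tag{11}$$

*(b) Receiver noise:* We have $\mathbb E[b^2]\le V\sum_k\mathbb E[a_k^2/t_k]$. We split each term according to whether $t_k\ge x$.

The exponential integral satisfies $\int_r^\infty e^{-t}dt/t\le\ln(1+1/r)$. The function $\rho\ln(1+1/(\rho x))$ is concave and increasing in $\rho$. Hence,

$$\mathbb E[1\{t_k\ge x\}/t_k]\le\bar\rho\ln(1+1/x).$$

If all other reports are $\infty$, then $a_k\le1/K$. The opposite event is independent of $t_k$ and has probability at most $K(x\bar\rho+4\mu)$. Thus,

$$\mathbb E\Big[\frac{a_k^2}{t_k}1\{t_k\ge x\}\Big]\le\bar\rho\ln(1+1/x)\Big(\frac1{K^2}+\min\{1,K(x\bar\rho+4\mu)\}\Big).$$

If $t_k=t<x$, fix some $j\ne k$. A positive $a_k$ requires $v_j\le t$. Given $\rho_j$, this has probability at most $\sqrt{\rho_jt}+4\kappa_0t$. Integrating against $\psi_{\rho_k}(t)/t$ gives

$$\mathbb E\Big[\frac{a_k^2}{t_k}1\{t_k<x\}\Big]\le\mathbb E\big[\sqrt{\pi\rho_k\rho_j}+4\mu\rho_k\big]\le3\bar\rho.$$

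Since $x\to0$, $\mu\to0$, and $\ln(1/x)\sim\Lambda\to\infty$,

$$\mathbb E[b^2]\le(1+o(1))\frac{V\Lambda}K+C\Lambda\|\nabla F\|^2.\tag{12}$$

*(c) Recursion:* By convexity, $\mathbb E\|\sum_ka_k\boldsymbol\xi_k\|^2\le KV$. Smoothness therefore gives

$$\mathbb E F(\boldsymbol w(n+1))\le F-\eta\|\nabla F\|^2+\eta\|\nabla F\|\|\boldsymbol B\|+\frac{L\eta^2}2\big(2\|\nabla F\|^2+2KV+s\,\mathbb E[b^2]\big).$$

Insert (11) and (12), and use $\sqrt\eta\,\|\nabla F\|\le\Lambda^{-1/2}\|\nabla F\|^2+\eta\Lambda^{1/2}$. Since $U\to\infty$ and $\eta\Lambda\to0$, the right side is at most

$$F-(1-o(1))\eta\|\nabla F\|^2+(1+o(1))\frac{L\eta^2sV\Lambda}{2K}.$$

The Polyak-Łojasiewicz inequality yields (3).

*(d) Quadratic losses:* Let $F=\boldsymbol w^T\boldsymbol H\boldsymbol w/2$ and $\boldsymbol w(0)=\boldsymbol 0$. By (3), $\mathbb E\|\nabla F(\boldsymbol w(n))\|^2=O(\eta\Lambda)$ uniformly in $n$.

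Unrolling (1) writes $\boldsymbol w(n)$ as a sum of three parts, driven by the bias, the centered batch noise, and the receiver noise. By (11), the first part has root mean square $o(\sqrt{\eta\Lambda})$. The second is a sum of martingale differences and has root mean square $O(\sqrt\eta)$.

The third is a sum of isotropic martingale differences. If $\lambda_i$ are the eigenvalues of $\boldsymbol H$, its expected loss is at most

$$\frac{\eta^2s\sup_n\mathbb E[b^2]}{2M}\sum_{i=1}^M\frac{\lambda_i}{1-(1-\eta\lambda_i)^2}\le(1+o(1))\Phi^*,$$

by (12). Minkowski's inequality completes the proof. ■

### D. Proof of Result 3

We use (8) and (10) in the stationary form of Appendix A(h).

*(a)* Here $f$ does not depend on $\eta$. Suppose $\Phi_\infty\to0$ along a sequence $\eta\to0$. By (8), $f=1$ on $[1/4,1/2]$, so $f\equiv1$ by analyticity.

Fix one $\eta$ in the sequence for which $C\bar\Phi<1/2$ in (10). Then (10) bounds $\ln J$ by a constant multiple of $\sqrt{\ln J+1}$ for all $J$. This is impossible.

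*(b)* Let $\tilde t$ have density $\omega$. For $t<x$, we have $\alpha(t)=K\Pr(\tilde t<t)^{K-1}$. For $t\ge x$, $\alpha$ is a constant that is at least 1, and $\alpha$ is nondecreasing overall.

Let $T$ be a unit-mean exponential. For $\rho\in[1/4,3/8]$,

$$f(\rho)-f(\rho+\tfrac18)=\mathbb E\Big[\alpha\Big(\frac T\rho\Big)-\alpha\Big(\frac T{\rho+1/8}\Big)\Big].$$

Suppose $x\le1/(2K)$. The event $\rho x\le T<(\rho+\frac18)x$ has probability at least $x/16$. On it, the difference is at least $1-Kx\ge1/2$.

Suppose instead $x>1/(2K)$. On $\{T<1/(8K)\}$, both arguments lie below $x$, where $\alpha$ is a fixed strictly increasing function. This event contributes at least a positive constant.

Hence, $\int_{1/4}^{1/2}|f-1|\ge\min\{x,1\}/C$. As in Appendix A(g), we may assume that the right side of (8) is at most $\gamma$. Then $x\le C\gamma$.

Since $f(\rho)\ge e^{-\rho x}$, the choice $J=1/\gamma$ makes the left side of (10) at least $\ln J-C$. Finally, $\ln J\sim\frac12\ln(1/\eta)$, and the claim follows as in Appendix A(g). ■

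## References

[1] S. Adhikary and N. B. Mehta, "Energy-efficient and fast controlled descent for over-the-air assisted federated learning," in *Proc. IEEE GLOBECOM*, 2023.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, pp. 491–506, 2020.

[3] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 11, pp. 7498–7513, 2020.

[4] X. Cao, G. Zhu, J. Xu, Z. Wang, and S. Cui, "Optimized power control design for over-the-air federated edge learning," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, pp. 342–358, 2022.

[5] H. Wen, H. Xing, and O. Simeone, "Convergence analysis of over-the-air FL with compression and power control via clipping," arXiv:2305.11135, 2023.

[6] A. Koloskova, H. Hendrikx, and S. U. Stich, "Revisiting gradient clipping: Stochastic bias and tight convergence guarantees," in *Proc. ICML*, 2023.

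[7] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[8] J. Jang, H. Lyu, and H. J. Yang, "AirGC-CD: Gaussian-circulant precoding for exactly debiasable PAPR reduction in over-the-air federated learning," arXiv:2609.23084, 2026.

[9] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[10] E. L. Lehmann and H. Scheffé, "Completeness, similar regions, and unbiased estimation: Part I," *Sankhyā*, vol. 10, pp. 305–340, 1950.

[11] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[12] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," *BIT Numer. Math.*, vol. 60, pp. 901–915, 2020.

[13] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 3702–3720, 2016.

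[14] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, no. 309, pp. 63–69, 1965.

[15] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, vol. 68, pp. 2897–2911, 2020.
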